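\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Exponentially ultrasensitive terminal behaviors\\
with a single negative conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a singularity of order $\mu$, a resistive network answers a small terminal current $\theta$ with potentials of size $|\theta|^{1/\mu}$. For one nonlinear negative edge among linear resistors, Franci, Besselink, and van der Schaft identified the cases $\mu=2$ and $\mu=3$. We show that interconnection can make $\mu$ exponentially large. Let $g$ be a smooth increasing resistor law with a smooth inverse, unit slope at the origin, and first nonlinear term of degree $d$. Using $N$ edges that are exact copies of $g$ or of its dual $g^{-1}$, positive linear resistors, and one negative linear resistor, we obtain $\mu=2d^{N/2}-1$ for even $N$ and $\mu=(d+1)d^{(N-1)/2}-1$ for odd $N$. The linear resistors do not depend on $g$. We then prove a converse for networks with one critical direction, whose $N$ nonlinear edges are linear images of a common generic law and whose other parameters are fixed independently of that law. For $d\geq3$, no finite order in this class exceeds ours, whatever the number of negative edges. For $d=2$, the construction is optimal within a factor of two.
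\end{abstract}

\section{Introduction}

A resistive network with edges of both signs can be tuned so that its Laplacian acquires a second null direction. Building on nonlinear Kron reduction~\cite{kron}, Franci, Besselink, and van der Schaft~\cite{fbs} proposed such singular networks as a source of ultrasensitive terminal behaviors for neuromorphic design. The strength of the effect is measured by the order $\mu$ to which the Lyapunov-Schmidt reduction vanishes. For one nonlinear negative edge among linear resistors, \cite[Theorem~3 and Corollary~1]{fbs} give $\mu=2$ (transcritical) or $\mu=3$ (pitchfork), unless the second and third derivatives of the edge law both vanish. In that setting the network is only as degenerate as its device.

We ask how much degeneracy the interconnection itself can create. Suppose that $N$ edges are made from one device, whose first nonlinear term has degree $d$, and that the linear resistors are chosen without knowledge of its nonlinear terms. The answer is governed by
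\begin{equation}\label{eq:M}
M(N,d)=\begin{cases}2\,d^{N/2}, & N\text{ even},\\ (d+1)\,d^{(N-1)/2}, & N\text{ odd}.\end{cases}
\end{equation}
If the device and its exact dual are available, order $M(N,d)-1$ is reached with passive edges and one linear negative resistor. For a generic device and one critical direction, this is the largest finite order when $d\geq3$, and it is at least half of the largest when $d=2$. The corresponding limit without reciprocity is $d^N$. Thus reciprocity costs about a square root.

Degeneracy forced by architecture is familiar in directed coupled cell networks. Stewart and Golubitsky~\cite{sg,stewart} found highly degenerate generic bifurcations at simple eigenvalues, and our generic order follows the notion used there and in~\cite{soares}. Feedforward networks have branches growing like $\lambda^{1/2^j}$~\cite{rs,gnr}, and cells can separate at high order along a branch~\cite{reluctant}. Repeated powers also underlie large {\L}ojasiewicz exponents~\cite{kollar} and high-order mechanisms~\cite{tarnai}; see~\cite{ght} for the relation of such mechanisms to energy. In linear synthesis, iterated bridges have recently been used to square impedances~\cite{mackay}. These results do not settle our question. In a nonlinear resistive network every stage loads the previous one, and the terminals see the energy of each nonlinear edge at low order. We cancel this energy by pairing a device with its dual, the principle behind the nonlinear constant-resistance networks of Desoer, Wong, and Newcomb~\cite{dw,dnw}. To our knowledge, the resulting exponential order and the upper bounds are new.

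The paper is organized as follows. Section~II defines the order of a singularity and puts the network equations in a normal form. Section~III constructs networks of order $M(N,d)-1$. For $d=2$ and even $N$, it also shows that small inputs split the singularity into that many equilibria. Section~IV proves the upper bounds. Section~V works out a five-node network of order $17$, and Section~VI lists what remains open.

\section{Preliminaries on singular networks}

\subsection{The order of a singularity}

We use the framework of~\cite{fbs}. A connected graph with incidence matrix $D$ has node potentials $z$ and edge voltages $y=D^\top z$. Edge $j$ carries the current $i_j=g_j(y_j)$, with $g_j$ smooth and $g_j(0)=0$. It is positive if $g_j'>0$ and negative if $g_j'<0$. The nodal currents are
\[
u=F(z)=\frac{\partial K}{\partial z}(z),\qquad K(z)=\sum_j\int_0^{y_j}g_j ,
\]
and we take $z,u\in\one^\perp$. Let $L$ be the Jacobian of $F$ at $0$, that is, the signed Laplacian. The network is \emph{singular} if $\ker L$ is spanned by $\one$ and one unit vector $v\perp\one$.

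Write $z=xv+w$ with $w\in\im L$. The component of $F(z)=u$ in $\im L$ determines $w=W(x,u)$ locally, and the Lyapunov-Schmidt reduction~\cite[Section~I.3]{gs} is
\[
f(x,u)=v^\top\bigl(F(xv+W(x,u))-u\bigr).
\]
Put $f(x)=f(x,0)$. The \emph{order} of the singularity is $\mu=\ord f\geq2$, where $\ord$ denotes the order of vanishing at $0$.

\begin{lemma}\label{lem:order}
Let $e\in\one^\perp$ with $v^\top e\neq0$. Near the origin, the solutions of $F(z)=\theta e$ form a curve
\[
z=xv+O(x^2),\qquad \theta=\frac{f(x)}{v^\top e}\,(1+O(x)).
\]
In particular, if $\mu<\infty$, then $\|z\|\asymp|\theta|^{1/\mu}$ on this curve.
\end{lemma}
\begin{proof}
Since $v^\top L=0$, we have
\[
f(x,\theta e)=f(x)-\theta\bigl(v^\top e+O(|x|+|\theta|)\bigr).
\]
The implicit function theorem gives the formula for $\theta$. Finally, $W(x,\theta e)=O(x^2+|\theta|)=O(x^2)$.
\end{proof}

\subsection{Devices, duals, and designs}

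Fix $d\geq2$. A \emph{law} is a smooth function with Taylor series $s(a)=\sum_{m\geq d}s_ma^m$. Let $T$ be an invertible real $2\times2$ matrix with $T_{11}\neq0$. An edge has \emph{type} $T$ if its characteristic near the origin is
\[
(y,i)^\top=T\,(a,s(a))^\top .
\]
A \emph{design} consists of a connected graph, real conductances for its linear edges, and types for its $N$ nonlinear edges. It becomes a network once a law $s$, common to all nonlinear edges, is chosen. The Laplacian $L$ does not depend on $s$, so we can speak of singular designs.

The main example comes from a \emph{passive device of degree $d$}, by which we mean a diffeomorphism $g$ of $\R$ with $g'>0$ and
\[
g(y)=y+\gamma y^d+O(y^{d+1}),\qquad\gamma\neq0 .
\]
The unit slope is a choice of units. In the wave variables $(y+i)/2$ and $(y-i)/2$, the graph of $g$ is the graph of a law $s$ with $s_d=-\gamma/2$. The device and its \emph{dual} $g^{-1}$, also a positive edge, then have types
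\[
T_+=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
T_-=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.
\]
Other types give all edges $i=\alpha g(\beta y)+\kappa y$ and $i=\alpha g^{-1}(\beta y)+\kappa y$ with $\alpha\beta\neq0$. Designs therefore allow arbitrary gains, orientations, and signs.

\begin{lemma}\label{lem:normal}
For a singular design there are $c\in\R^N$, a symmetric matrix $A\in\R^{N\times N}$, and nonzero reals $\sigma_1,\dots,\sigma_N$, all independent of $s$, such that $f$ is determined by
\begin{equation}\label{eq:normal}
a=cx+Ab,\qquad b_j=\sigma_js(a_j),\qquad f=c^\top b .
\end{equation}
\end{lemma}
\begin{proof}
Let edge $j$ have type $T$ and parameter $a_j$. Put $\sigma_j=\det T$ and $b_j=\sigma_js(a_j)$. Then
\[
i_j=\frac{T_{21}y_j+b_j}{T_{11}},\qquad
a_j=\frac{y_j}{T_{11}}-\frac{T_{12}}{T_{11}\sigma_j}\,b_j .
\]
Let $\widetilde D$ consist of the columns of $D$ belonging to the nonlinear edges, each divided by its $T_{11}$. Then $F(z)=Lz+\widetilde Db$ and $a=\widetilde D^\top z-\Theta b$ with $\Theta$ diagonal. At $u=0$ we get $w=-L^\dagger\widetilde Db$ and $f=v^\top\widetilde Db$. Take $c=\widetilde D^\top v$ and $A=-\widetilde D^\top L^\dagger\widetilde D-\Theta$.
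\end{proof}

By~\eqref{eq:normal}, each Taylor coefficient of $f$ is a polynomial in finitely many $s_m$. The \emph{generic order} of the design is the index of the first of these polynomials that is not identically zero. Every law gives at least this order, and every law outside the zero set of that polynomial gives exactly this order. If all the polynomials vanish, the generic order is infinite, and every analytic law yields a curve of equilibria at zero input.

\section{Exponential ultrasensitivity with one negative conductance}

\subsection{A passive linear coupling}

We first recall the classical realization of a diagonally dominant conductance matrix~\cite{sw}. Port $j$ is a pair of nodes $j',j''$, with voltage $y_j=z_{j'}-z_{j''}$ and mean potential $\bar z_j$.

\begin{lemma}\label{lem:dominant}
Let $Y$ be symmetric and irreducible, with $Y_{jj}>\sum_{l\neq j}|Y_{jl}|$. There is a connected network of positive linear resistors on the port nodes whose potential is
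\[
\tfrac12y^\top Yy+2\sum_{j<l}|Y_{jl}|(\bar z_j-\bar z_l)^2 .
\]
\end{lemma}
\begin{proof}
Join $j'$ and $j''$ by the conductance $Y_{jj}-\sum_{l\neq j}|Y_{jl}|$. If $Y_{jl}<0$, put the conductance $2|Y_{jl}|$ on $j'l'$ and on $j''l''$. If $Y_{jl}>0$, put it on $j'l''$ and on $j''l'$. These two edges contribute $\frac12|Y_{jl}|(y_j\mp y_l)^2+2|Y_{jl}|(\bar z_j-\bar z_l)^2$, with the upper sign in the first case. Summing gives the claim.
\end{proof}

Attach across each port an edge carrying a current $i_j$, and inject a current $J_j$ into $j'$ and out of $j''$. Then all $\bar z_j$ are equal at equilibrium, and Kirchhoff's laws reduce to $Yy+i=J$. Suppose that $Y=(I+S)^{-1}(I-S)$. In the wave variables $a=(y+i)/2$ and $b=(y-i)/2$ this reads
\begin{equation}\label{eq:scatter}
a=Sb+\tfrac12(I+S)J .
\end{equation}

Let $p=\lfloor N/2\rfloor$. We use a terminal port $0$, two ports $l+$ and $l-$ for each $1\leq l\leq p$, and one more port $*$ if $N$ is odd. With $\mathbf e_j$ the unit vector of port $j$, put
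\[
\varphi_0=\mathbf e_0,\quad
\varphi_l=\tfrac12(\mathbf e_{l+}-\mathbf e_{l-}),\quad
\psi_l=\mathbf e_{l+}+\mathbf e_{l-}.
\]
Set $\eps=1/8$ and
\[
S=\eps\sum_{l=1}^p\bigl(\psi_l\varphi_{l-1}^\top+\varphi_{l-1}\psi_l^\top\bigr)+\eps S_{\rm end},
\]
where $S_{\rm end}=-\varphi_p\varphi_p^\top$ for even $N$ and $S_{\rm end}=\mathbf e_*\varphi_p^\top+\varphi_p\mathbf e_*^\top$ for odd $N$.

The absolute row sums of $S$ are at most $1/4$. Hence those of $Y-I=-2(I+S)^{-1}S$ are at most $2/3$. Moreover, $Y$ is symmetric and irreducible because $S$ is. So Lemma~\ref{lem:dominant} realizes $Y$.

Place the device $g$ across the ports $l+$ and $*$, its dual across the ports $l-$, and a linear conductance $-k$ across port $0$. Call this design $\mathcal N_N$. It has $2N+2$ nodes and $N$ nonlinear edges, and its linear edges depend neither on $g$ nor on $d$.

\subsection{The terminal behavior}

\begin{theorem}\label{thm:lower}
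Let $N\geq1$ and let $g$ be any passive device of degree $d\geq2$. For $k>0$, the only negative edge of $\mathcal N_N$ is the linear edge joining its two terminals. At $k=1$ the network is singular, of order
\[
\mu=M(N,d)-1 .
\]
At zero input, its nonzero equilibria near $(z,k)=(0,1)$ form a branch $k-1=Cy_0^{\mu-1}(1+O(y_0))$ with $C\neq0$.
\end{theorem}
\begin{proof}
Let $\theta$ be the terminal current. We absorb it into port $0$ by setting $i_0=-ky_0-\theta$, so that~\eqref{eq:scatter} holds with $J=0$ and
\begin{equation}\label{eq:theta}
\theta=(1-k)b_0-(1+k)a_0,\qquad y_0=a_0+b_0 .
\end{equation}
The nonlinear edges impose $b_{l\pm}=\pm s(a_{l\pm})$ and $b_*=s(a_*)$. Define forward signals $\xi_l=\varphi_l^\top b$ and backward signals $\eta_l=\psi_l^\top b$. Put $\eta_{p+1}=-\xi_p$ for even $N$ and $\eta_{p+1}=b_*=s(\eps\xi_p)$ for odd $N$. Then $b_0=\xi_0$, $a_0=\eps\eta_1$, and, for $1\leq l\leq p$,
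\begin{equation}\label{eq:stage}
\begin{aligned}
a_{l\pm}&=\eps\xi_{l-1}\pm\tfrac\eps2\eta_{l+1},\\
\xi_l&=\tfrac12\bigl(s(a_{l+})+s(a_{l-})\bigr),\\
\eta_l&=s(a_{l+})-s(a_{l-}).
\end{aligned}
\end{equation}

We show by descending induction that, near the origin, $\eta_{l+1}=h_l(\xi_l)$ for a smooth function $h_l$ of finite order $m_l\geq1$. This holds for $l=p$, with $m_p=1$ for even $N$ and $m_p=d$ for odd $N$. Assume it for some $l\geq1$. As $s'(0)=0$, the second line of~\eqref{eq:stage} can be solved for $\xi_l$, with $\xi_l=O(\xi_{l-1}^2)$. Then $\eta_{l+1}=O(\xi_{l-1}^2)$ too, and~\eqref{eq:stage} gives
\begin{align*}
\xi_l&=s_d\eps^d\,\xi_{l-1}^d\,(1+O(\xi_{l-1})),\\
\eta_l&=d\,s_d\eps^d\,\xi_{l-1}^{d-1}\,h_l(\xi_l)\,(1+O(\xi_{l-1})).
\end{align*}
Thus $m_{l-1}+1=d(m_l+1)$, and $m_0=M(N,d)-1\geq2$.

By~\eqref{eq:theta}, the terminal behavior is
\begin{equation}\label{eq:terminal}
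\begin{aligned}
\theta&=(1-k)\xi_0-(1+k)\eps h_0(\xi_0),\\
y_0&=\xi_0+\eps h_0(\xi_0).
\end{aligned}
\end{equation}
Taking $k=0$ shows that the linearized passive network has effective resistance $1$ between the terminals. Let $L_+$ be its Laplacian and $e$ the incidence vector of the terminal edge. At $k=1$ we have $L=L_+-ee^\top$ and $e^\top L_+^\dagger e=1$. Hence $\ker L$ is spanned by $\one$ and $L_+^\dagger e$, as in~\cite[Theorem~1]{fbs}, and $v^\top e\neq0$.

At $k=1$, \eqref{eq:terminal} shows that $\theta$ has order $m_0$ as a function of $y_0=e^\top z$. Lemma~\ref{lem:order} gives $\mu=m_0$. Setting $\theta=0$ in~\eqref{eq:terminal} gives the branch.
\end{proof}

\begin{remark}[Why the stages do not load each other]
If $\eta_{l+1}=0$ in~\eqref{eq:stage}, then $\eta_l=0$ exactly, whatever the law. A stage thus sends a $d$th power forward and reflects nothing of its own. Only the last element produces a reflection, which has to travel back through all the stages.
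\end{remark}

\subsection{Splitting the singularity}

The order itself requires exactly matched components. The next result draws from it a property that survives sufficiently small mismatch. Its proof uses the standard iteration of Chebyshev polynomials.

\begin{corollary}\label{cor:multi}
Let $d=2$, $N=2p$, and $k=1$, and let all nodes of $\mathcal N_N$ be terminals. There are arbitrarily small inputs $u$ for which the network has $2^{p+1}-1$ nondegenerate equilibria arbitrarily close to the origin. Of these, $2^p$ are strict local minima of $K(z)-u^\top z$ on $\one^\perp$.
\end{corollary}
\begin{proof}
Choose $J$ so that the last term of~\eqref{eq:scatter} equals $\eps\sum_{l=1}^{p-1}\omega_l\psi_{l+1}-\eps\omega_p\varphi_p$. Put $\zeta_l=\xi_l+\omega_l$, with $\omega_0=0$, and now let $\eta_{p+1}=-\zeta_p$. Then~\eqref{eq:stage} holds with $\zeta_{l-1}$ in place of $\xi_{l-1}$ in its first line, and the equilibria are given by $\eta_1=0$.

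For $\kappa=s_2\eps^2$ and small $\tau>0$, take $\kappa\omega_l=-2\tau^{2^l}$ for $l\geq1$, and rescale by
\[
\kappa\zeta_l=\tau^{2^l}X_l,\qquad
\kappa\eta_{l+1}=-\tau^{2^{p+1}-2^l}H_l .
\]
The equations become $H_p=X_p$ and
\[
X_l=X_{l-1}^2-2+O(\tau),\quad H_{l-1}=2X_{l-1}H_l+O(\tau),
\]
with smooth remainders. At $\tau=0$ this gives $H_0=P(X_0)P'(X_0)$, where $P$ is the $p$th iterate of $X^2-2$. Since $P(2\cos t)=2\cos(2^pt)$, the polynomial $PP'$ has $2^{p+1}-1$ simple real zeros. Its slope is positive at the $2^p$ zeros of $P$. By the implicit function theorem, these zeros and the signs of the slopes persist for small $\tau$.

By~\eqref{eq:theta}, the slope $d\theta/dy_0$ has the sign of $dH_0/dX_0$. This slope is the Schur complement of the Hessian of $K$ with respect to its restriction to $y_0=0$. That restriction involves only positive edges, so it is positive definite. The claims follow.
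\end{proof}

\section{The limit set by reciprocity}

From now on the $s_m$ are indeterminates, and all series lie in $\mathcal R[[x]]$, where $\mathcal R=\R[s_d,s_{d+1},\dots]$. Thus $\ord$ means generic order. Since $\mathcal R$ is an integral domain, orders add under multiplication. Differentiation with respect to $s_m$ never lowers the order.

\subsection{Orders of signals}

A \emph{system of size $r$} is an equation
\[
a=cx+Bs(a),\qquad c\in\R^r,\quad B\in\R^{r\times r},
\]
where $s$ acts componentwise and $B$ is arbitrary. For series without constant term,
\begin{equation}\label{eq:contract}
\ord\bigl(s(a)-s(\tilde a)\bigr)\geq\ord(a-\tilde a)+1 .
\end{equation}
So iteration from $a=0$ converges to the unique solution without constant term. We will repeatedly use the following consequence of~\eqref{eq:contract}.

\smallskip
\noindent(P) \emph{If $\tilde a$ satisfies the system modulo $x^t$, then $\tilde a\equiv a$ modulo $x^t$ and $s(\tilde a)\equiv s(a)$ modulo $x^{t+1}$.}
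\smallskip

A \emph{signal} of the system is a series $\lambda^\top s(a)$ with $\lambda\in\R^r$. Add an index $0$ with $a_0=0$. The \emph{classes at level $t$} are the equivalence classes of $\{0,\dots,r\}$ under $a_j\equiv a_l$ modulo $x^t$. A class is \emph{nonzero} if it does not contain $0$.

\begin{lemma}\label{lem:signals}
The following hold for every $r\geq0$.

1) Every nonzero signal of a system of size $r$ has order at most $d^r$.

2) In a system of any size, suppose that $t=\ord(a_j-a_l)$ is finite and that there are at most $r$ nonzero classes at level $t$. Then $t\leq d^r$.

3) In a system of size $r\geq1$ with $a_0,\dots,a_r$ distinct, the vectors $\lambda$ with $\ord\lambda^\top s(a)>d^{r-1}$ form a space of dimension at most one.
\end{lemma}
\begin{proof}
First, 1) for sizes up to $r$ implies 2) for $r$. We may assume $t\geq2$, so that $a_j-a_l$ has no linear term and is a signal. Choose a representative of each class at level $t$, taking $0$ in its own class. By~\eqref{eq:contract}, replacing each $s(a_i)$ by its representative changes nothing modulo $x^{t+1}$. Hence the nonzero representatives satisfy a system of size at most $r$ modulo $x^{t+1}$. By (P), $a_j-a_l$ agrees modulo $x^{t+1}$ with a signal of that system. This signal has order $t$, so $t\leq d^r$.

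We prove 1) by induction, the case $r=0$ being empty. Let $\Phi=\lambda^\top s(a)$ with $\lambda_j\neq0$, and put $\nu=\ord a_j$. Let $\delta_1\leq\dots\leq\delta_r$ be the numbers $\ord(a_j-a_l)$ for $0\leq l\leq r$, $l\neq j$. One of them is $\nu$. If $\delta_i$ is finite, then at level $\delta_i$ at most $i-1$ indices lie outside the class of $j$. There are then at most $i-1$ nonzero classes, so the induction hypothesis and 2) give
\begin{equation}\label{eq:dist}
\delta_i\leq d^{i-1}.
\end{equation}

Next we vary the law. With $\Delta=\diag(s'(a_l))$,
\[
\frac{\partial\Phi}{\partial s_m}=\sum_lw_la_l^m,\qquad
w^\top=\lambda^\top(I-\Delta B)^{-1}.
\]
Hence $\sum_lw_lP(a_l)$ has order at least $\ord\Phi$ for every polynomial $P(X)$ over $\mathcal R[[x]]$ that is divisible by $X^d$. Take $P=X^d\prod_{l\neq0,j}(X-a_l)$. Only the $j$th term survives, and $w_j=\lambda_j+O(x)$. Therefore
\begin{equation}\label{eq:vander}
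\ord\Phi\leq\rho+\delta_1+\dots+\delta_{r-1},\quad
\rho:=(d-1)\nu+\delta_r .
\end{equation}

Now we merge $j$ with a nearest index. Choose $j'\neq j$ with $\ord(a_j-a_{j'})=\delta_r$, taking $j'=0$ if $\delta_r=\nu$. Then $s(a_j)-s(a_{j'})$ has order exactly $\rho$. Replace $s(a_j)$ by $s(a_{j'})$ in $\Phi$ and in all equations other than the $j$th. This gives a signal $\Phi^\circ$ of a system of size $r-1$. If $\rho=\infty$, then $\Phi=\Phi^\circ$ and induction applies. Otherwise (P) gives
\[
\Phi-\Phi^\circ\equiv\lambda_j\bigl(s(a_j)-s(a_{j'})\bigr)\pmod{x^{\rho+1}} .
\]
If $\ord\Phi\leq\rho$, then $\ord\Phi\leq d\,\delta_r\leq d^r$ by~\eqref{eq:dist}. If $\ord\Phi>\rho$, then $\ord\Phi^\circ=\rho$, so $\rho\leq d^{r-1}$. In that case~\eqref{eq:dist} and~\eqref{eq:vander} give $\ord\Phi<2d^{r-1}\leq d^r$. This proves 1) and 2).

For 3), note that when $a_0,\dots,a_r$ are distinct, \eqref{eq:vander} shows that every $\lambda\neq0$ gives a nonzero signal. Also, by~\eqref{eq:dist}, they are already distinct modulo $x^t$ for $t=d^{r-1}+1$. If the space had dimension at least two, it would contain $\lambda$ and $\lambda'\neq0$ with $\lambda_j=1$ and $\lambda'_j=0$ for some $j$. Replace $s(a_j)$ by $-\sum_{l\neq j}\lambda_ls(a_l)$ in the equations other than the $j$th. By (P), the solution of this system of size $r-1$ agrees with $(a_l)_{l\neq j}$ modulo $x^t$. Its components are thus distinct and nonzero. So $\lambda'$ gives a nonzero signal of it with order greater than $d^{r-1}$, contrary to 1).
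\end{proof}

\subsection{Variations of a reciprocal network}

Equation~\eqref{eq:normal} is a system with $B=A\diag(\sigma_j)$. Reciprocity means that $A$ is symmetric and that the same vector $c$ describes input and output. Write a dot for $d/dx$.

\begin{lemma}\label{lem:vary}
For~\eqref{eq:normal} with $A$ symmetric,
\begin{equation}\label{eq:vary}
\frac{\partial f}{\partial s_m}=\sum_j\sigma_ja_j^m\dot a_j,\qquad
\frac{\partial f}{\partial\sigma_j}=s(a_j)\dot a_j .
\end{equation}
For $\chi\in\R^N$, the derivative of $f$ with respect to $A$ in the direction $\chi\chi^\top$ is $(\chi^\top b)(\chi^\top\dot b)$.
\end{lemma}
\begin{proof}
Let $\Delta=\diag(\sigma_js'(a_j))$. From $\dot b=\Delta\dot a$ and $\dot a=c+A\dot b$ we get $c^\top=\dot a^\top(I-\Delta A)$. Let $\partial$ be any of the three derivatives, and let $\beta$ be the corresponding derivative of $b$ at fixed $a$. Then $(I-\Delta A)\,\partial b=\beta+\Delta(\partial A)b$. Hence $\partial f=\dot a^\top\beta+\dot b^\top(\partial A)b$.
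\end{proof}

\subsection{The largest generic order}

The first identity in~\eqref{eq:vary} forces nonlinear edges to cancel in groups of at least two. Each group buys at most one factor $d$ in Lemma~\ref{lem:signals}. This is the source of the exponent $N/2$.

\begin{theorem}\label{thm:upper}
Let a singular design with $N\geq1$ nonlinear edges, and any number of negative edges, have finite generic order $\mu$. Then
\[
\mu+1<\frac d{d-1}\,M(N,d).
\]
If $d\geq3$, then $\mu+1\leq M(N,d)$.
\end{theorem}
\begin{proof}
We prove this for every system~\eqref{eq:normal} with $A$ symmetric, all $\sigma_j\neq0$, and $\mu=\ord f<\infty$. Put $p=\lfloor N/2\rfloor$, $M=M(N,d)$, and $\Gamma=2(d^p-1)/(d-1)$.

\smallskip
\emph{Step 1: the bound for all $d$.} Integrating the first identity in~\eqref{eq:vary} with respect to $x$ gives
\begin{equation}\label{eq:power}
\sum_j\sigma_ja_j^m\equiv0\pmod{x^{\mu+1}}\quad\text{for all }m\geq d+1 .
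\end{equation}
Call a nonzero class \emph{neutral} if its $\sigma_j$ sum to zero. A neutral class has at least two members. If all nonzero classes at all levels were neutral, the sums in~\eqref{eq:power} would vanish exactly. Then $f$ would not depend on $s$, and so $f=0$, a contradiction. There are no nonzero classes at level $1$. Hence there is $t\geq1$ such that all nonzero classes at levels up to $t$ are neutral, while some nonzero class $C$ at level $t+1$ is not.

Fix $j\in C$ and let $\nu=\ord a_j\leq t$. Let $\delta_1\leq\delta_2\leq\cdots$ be the numbers $\ord(a_j-a_l)$ for $l\in\{1,\dots,N\}\setminus C$. There are at most $N-1$ of them, and each is at most $t$. Put
\[
P(X)=X^{d+1}\prod_{l\notin C,\ l\neq0}(X-a_l).
\]
Then $P(a_l)=0$ for $l\notin C$, and the series $P(a_l)$ with $l\in C$ have a common leading term. As $C$ is not neutral, $\sum_l\sigma_lP(a_l)$ has the same order as $P(a_j)$. By~\eqref{eq:power},
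\begin{equation}\label{eq:main}
\mu+1\leq(d+1)\nu+\sum_i\delta_i .
\end{equation}

Let $n_0$ be the number of indices $l$ with $\ord a_l<\nu$, which is also the number of $i$ with $\delta_i<\nu$. Put $q=\lfloor n_0/2\rfloor\leq(N-1)/2$. The nonzero classes at level $\nu$ consist of these $n_0$ indices, so there are at most $q$ of them. At level $\delta_i$, at most $i-1$ indices from $\{1,\dots,N\}$ lie outside the class of $j$. They form at most $\lfloor(i-1)/2\rfloor$ nonzero classes. If $i\leq2q$, the class of $j$ at that level contains $0$. Lemma~\ref{lem:signals}.2 therefore gives
\[
\nu\leq d^q,\qquad
\delta_i\leq\begin{cases}d^{\lfloor(i-1)/2\rfloor},&i\leq2q,\\ d^{\lfloor(i+1)/2\rfloor},&i>2q.\end{cases}
\]
Inserting these bounds into~\eqref{eq:main}, we obtain
\begin{equation}\label{eq:crude}
\mu+1\leq(d-1)d^q+\Gamma+\begin{cases}d^p,&N=2p,\\2d^p,&N=2p+1.\end{cases}
\end{equation}
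For even $N$, the last term is the bound on $\delta_{N-1}$. In both cases the right side is at most $M+\Gamma$. Since $M\geq2d^p$, we have $\Gamma<M/(d-1)$, which proves the first claim.

From here on $d\geq3$, so that $\Gamma<d^p$.

\smallskip
\emph{Step 2: $N=2p$.} Suppose that $\mu+1>2d^p$. The terms of~\eqref{eq:main} other than $\delta_{N-1}$ sum to at most $(d-1)d^{p-1}+\Gamma<2d^p-d^{p-1}$. So the term $\delta:=\delta_{N-1}$ is present, and $d^{p-1}<\delta\leq d^p$. By Lemma~\ref{lem:signals}.2, there are at least $p$ nonzero classes at level $\delta$. They are neutral, so they are exactly $p$ pairs. Number them $\{l,l+p\}$, with $\sigma_{l+p}=-\sigma_l$. Put
\[
U=\begin{bmatrix}I_p\\-I_p\end{bmatrix},\quad
\Sigma=\diag(\sigma_1,\dots,\sigma_p),\quad Q=U^\top AU,
\]
and $\alpha=(a_1,\dots,a_p)^\top$. The vector $U^\top a$ has order exactly $\delta$, which is attained by the pair containing $j$. As $\delta\geq2$, we have $U^\top c=0$. Modulo $x^{\delta+1}$,
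\[
b\equiv U\Sigma s(\alpha),\qquad U^\top a\equiv Q\Sigma s(\alpha).
\]
In particular, $\alpha$ satisfies a system of size $p$ modulo $x^{\delta+1}$. By (P), the solution of that system has distinct nonzero components, and each row of $Q\Sigma$ gives a signal of order at least $\delta>d^{p-1}$. By Lemma~\ref{lem:signals}.3, $Q$ has rank at most one. As $Q$ is symmetric and $U^\top a$ has order $\delta$, we can write $Q=\kappa\ell\ell^\top$, where $\kappa\neq0$ and $\ell^\top\Sigma s(\alpha)$ has order $\delta$.

Let $\chi=U\ell/2$. Then $U^\top\chi=\ell$, and $\chi^\top b$ has order $\delta$. Replace $A$ by
\[
A_\tau=A-(1-\tau)\kappa\chi\chi^\top,\qquad0\leq\tau\leq1,
\]
and let $b_\tau$ and $f_\tau$ be the resulting series. Their coefficients are polynomial in $\tau$. The original $a$ satisfies the new system modulo $x^\delta$, so $b_\tau\equiv b$ modulo $x^{\delta+1}$ by (P). By Lemma~\ref{lem:vary},
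\[
\partial_\tau f_\tau=\kappa(\chi^\top b_\tau)(\chi^\top\dot b_\tau)
\]
has order $2\delta-1$, with a leading coefficient independent of $\tau$.

At $\tau=0$ we have $U^\top A_0U=0$ and $U^\top c=0$. The iteration that solves the system then preserves $U^\top a=0$. Hence $b_0$ is of the form $U\Sigma s(\cdot)$, and $f_0=0$. Integrating over $\tau$ gives $\mu+1=2\delta\leq2d^p$, a contradiction.

\smallskip
\emph{Step 3: $N=2p+1$.} Suppose that $\mu+1>(d+1)d^p$. If $q<p$, then~\eqref{eq:crude} gives $\mu+1<4d^p\leq(d+1)d^p$. So $q=p$, and~\eqref{eq:main} gives $\mu+1\leq(d+1)\nu+\Gamma$. Together with $\nu\leq d^p$, this yields
\begin{equation}\label{eq:window}
2d^p<(d+1)\nu<\mu+1 .
\end{equation}
Replace $\sigma_j$ by $\tau\sigma_j$, and call the result $f_\tau$. By (P), the solution is unchanged modulo $x^{d\nu}$, so $a_j$ keeps its leading term. By~\eqref{eq:vary}, $\partial_\tau f_\tau$ has order $(d+1)\nu-1$, with a leading coefficient independent of $\tau$. Hence $f-f_0$ has this order. By~\eqref{eq:window}, so does $f_0$.

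But $f_0$ comes from the system~\eqref{eq:normal} with index $j$ deleted. If $p=0$, then $f_0=0$. If $p\geq1$, then Step~2 gives $(d+1)\nu\leq2d^p$. Both contradict what we have shown.
\end{proof}

\begin{corollary}\label{cor:max}
Let $\mu_{\max}(N,d)$ be the largest finite generic order of a singular design with $N\geq1$ nonlinear edges. Then
\[
\mu_{\max}(N,d)=M(N,d)-1\quad\text{for }d\geq3,
\]
and $M(N,2)-1\leq\mu_{\max}(N,2)\leq2\bigl(M(N,2)-1\bigr)$. The lower bounds are attained with a single, linear, negative edge.
\end{corollary}
\begin{proof}
The computation in the proof of Theorem~\ref{thm:lower} is local and uses only $s_d\neq0$. So $\mathcal N_N$ has generic order $M(N,d)-1$. Theorem~\ref{thm:upper} gives the upper bounds.
\end{proof}

\begin{remark}[The price of reciprocity]
Suppose that $A$ and the output vector in~\eqref{eq:normal} are arbitrary, as with controlled sources. Then Lemma~\ref{lem:signals}.1 bounds a finite generic order by $d^N$. The chain $a_1=x$, $a_{l+1}=s(a_l)$, $f=s(a_N)$ attains this value.
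\end{remark}

\begin{remark}[Both signs are needed]
The monomial $s_mx^m$ occurs in $f$ with coefficient $\sum_j\sigma_jc_j^{m+1}$. If all $\sigma_j=\det T_j$ have the same sign and $c\neq0$, this coefficient is nonzero for odd $m$. The generic order is then at most $d+1$, for every $N$. For $d=2$, only the two orders found in~\cite{fbs} remain. Dual edges supply the opposite sign while staying passive.
\end{remark}

\begin{remark}[Genericity is needed]
Two antiparallel edges $i=y+s(y)$, in parallel with a conductance $-2$, have terminal current $s(y)-s(-y)$. For $d=2$ the generic order is $3$, but special laws with $s_2\neq0$ give arbitrarily high finite order. So Theorem~\ref{thm:upper} cannot hold for every individual law.
\end{remark}

\section{Example}

The coupling network in $\mathcal N_N$ can be dispensed with if each stage is a constant-resistance lattice with four nonlinear edges. Take nodes $P_l,Q_l$ for $0\leq l\leq p$, and identify $P_p$ with $Q_p$. In stage $l$, put $g$ on the edges $P_{l-1}\to P_l$ and $Q_l\to Q_{l-1}$. Put $g^{-1}$ on the edges $P_{l-1}\to Q_l$ and $P_l\to Q_{l-1}$. Finally, join the terminals $P_0,Q_0$ by a conductance $-1$.

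We look for a solution with potentials $\pm V_l/2$ at $P_l$ and $Q_l$, and a current $I_l$ passing forward through $P_l$. The $g$ edges of stage $l$ then have voltage $(V_{l-1}-V_l)/2$ and current $(I_{l-1}+I_l)/2$. The dual edges have voltage $(V_{l-1}+V_l)/2$ and current $(I_{l-1}-I_l)/2$. Kirchhoff's laws hold at every node. With $\xi_l=(V_l+I_l)/2$ and $\eta_l=(V_l-I_l)/2$, the edge laws become
\begin{align*}
\xi_l&=-s\Bigl(\frac{\xi_{l-1}-\eta_l}2\Bigr)-s\Bigl(\frac{\xi_{l-1}+\eta_l}2\Bigr),\\
\eta_{l-1}&=s\Bigl(\frac{\xi_{l-1}-\eta_l}2\Bigr)-s\Bigl(\frac{\xi_{l-1}+\eta_l}2\Bigr).
\end{align*}
Moreover, $\eta_p=-\xi_p$ and $\theta=I_0-V_0=-2\eta_0$. These equations are solved by the same induction as~\eqref{eq:stage}. The solution is the only one with the given terminal voltage, because the potential of the passive part is strictly convex on $\one^\perp$. Hence this network has $2p+1$ nodes and order $2d^p-1$.

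For $g(y)=y+y^3$ we have $s(a)=-a^3/2+O(a^5)$. To leading order, $\xi_l=\xi_{l-1}^3/8$ and $\eta_{l-1}=\frac38\xi_{l-1}^2\eta_l$. With $p=2$ the network has five nodes, like the example in~\cite{fbs}, and its terminal behavior is
\[
\theta=\frac9{2^{23}}\,V_0^{17}\,\bigl(1+O(V_0)\bigr).
\]
Seven nodes give order $53$, and eleven nodes give order $485$.

\section{Conclusions and perspectives}

A single linear negative conductance supports singularities of exponential order, provided that the passive nonlinear edges come in matched dual pairs. For a common generic law and one critical direction, reciprocity limits any finite order to about $d^{N/2}$, and further negative edges do not raise this limit.

Three questions remain. For $d=2$ we have determined $\mu_{\max}$ only within a factor of two. Theorem~\ref{thm:upper} does not cover linear resistors tuned to the Taylor coefficients of a particular device, or singularities with several critical directions. Finally, the equilibria of Corollary~\ref{cor:multi} persist under small mismatch, but we have no estimate of the admissible tolerance. Such an estimate would determine how many stages are useful in hardware.

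\end{document}
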